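# On the Spectrum of Variation Diminishing Matrices of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of $k$-positive matrices, i.e., square matrices whose minors of order at most $k$ are nonnegative, are investigated. The Gantmacher–Krein theorem locates only the $k$ dominant ones. We show that all eigenvalues lie within distance $Ck^{-\delta}\rho$ of the interval $[0,\rho]$, where $\rho$ is the spectral radius and $C,\delta>0$ are absolute constants. The bound holds in every dimension and needs no symmetry, band or rank assumption. Our exponent is not optimized, but no exponent larger than $2$ is possible. Likewise, $k$-sign regular matrices have nearly real spectrum for large $k$, whereas variation bounding at a single order has no such effect. As an application, for every sufficiently large $k$ we obtain an open set of stable systems that have strictly $k$-positive Hankel and observability operators, but no stable realization of any dimension with a $k$-sign regular state matrix.

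## 1 Introduction

A linear time-invariant system $(A,b,c)$,

$$x(t+1)=Ax(t)+bu(t),\qquad y(t)=cx(t),\qquad A\in\mathbb R^{n\times n},$$

is *internally positive* if $A$, $b$ and $c$ are nonnegative. A finer hierarchy results from asking that $A$ does not increase the number of sign changes of any state with fewer than $k$ of them. In its order-preserving form, this means that $A$ is *$k$-positive*: its minors of order at most $k$ are nonnegative. This property and its relatives have been studied for autonomous systems [4, 5], for Hankel and Toeplitz operators [2] and for observability operators [1, 3].

A recurring conclusion of these works is that $k$ dominant eigenvalues or poles are real and nonnegative. For matrices, this goes back to Gantmacher and Krein [6]. It confines the other $n-k$ eigenvalues only to a disc of radius $\lambda_k(A)$. In a large model this says very little, because $\lambda_k(A)$ can be arbitrarily close to the spectral radius $\rho(A)$.

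Other localization results also weaken with the dimension. The eigenvalue regions of nonnegative matrices exhaust the open disc as $n\to\infty$ [9]. Schoenberg's zero-free sector for polynomials with $k$-positive Toeplitz matrix closes as the degree grows [10]. The spectral constraints for symmetric matrices with nonnegative principal minors up to order $k$ depend on $n$ as well [11]. A bound that is independent of $n$ is, however, what realization theory needs, since positivity is usually achieved by adding states [12, 13]. Grussler, Roth and Tong [1, Section 5.3] give a system with a variation diminishing observability operator and argue that it has no realization with a corresponding state matrix. Their argument rests on a non-generic feature, namely complex poles of exactly maximal modulus.

This work locates the entire spectrum, uniformly in $n$. We prove that every eigenvalue $\lambda$ of every $k$-positive matrix $A$ satisfies

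$$\operatorname{dist}\big(\lambda,[0,\rho(A)]\big)\le Ck^{-\delta}\rho(A)$$

with absolute constants $C,\delta>0$. To the best of our knowledge, no dimension-free bound that tends to zero was known. Two consequences follow. First, variation diminishing and variation bounding matrices, which can have the same dominant eigenvalues, differ strongly in the rest of their spectrum. Second, for large $k$, the absence of a stable realization with a $k$-sign regular state matrix occurs on an open set of Hankel $k$-positive systems.

Section 2 collects preliminaries and Section 3 states the main results. They are discussed in Section 4 and illustrated in Section 5, followed by a conclusion in Section 6. The Appendix contains all proofs that are not supplied by the examples.

## 2 Preliminaries

### 2.1 Notations

We write $(i:j)=\{i,\dots,j\}$, $\mathrm{Id}$ for the identity, and $X_{I,J}$ for the submatrix with rows $I$ and columns $J$, both in increasing order. For index sets, $I<J$ means that every element of $I$ is smaller than every element of $J$. For sets of equal size, $I\le J$ denotes the componentwise order. The eigenvalues $\lambda_1(X),\lambda_2(X),\dots$ are sorted by decreasing modulus. A matrix is *stable* if $\rho(X)<1$, and a realization is stable if its state matrix is.

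### 2.2 Variation diminishing maps

Let $S^-(u)$ be the number of sign changes of $u$ after deleting zeros. A matrix $X$ is *$k$-variation bounding* ($\mathrm{VB}_k$) if $S^-(u)\le k$ implies $S^-(Xu)\le k$. It is *$k$-variation diminishing* ($\mathrm{VD}_k$) if it is $\mathrm{VB}_j$ for all $j\le k$.

**Definition 1.** A matrix is

1. *$k$-sign consistent* ($SC_k$) if its minors of order $k$ are all nonnegative or all nonpositive;
2. *$k$-sign regular* ($SR_k$) if it is $SC_j$ for all $j\le k$;
3. *(strictly) $k$-positive* if all its minors of order at most $k$ are nonnegative (positive), and *(strictly) totally positive* if this holds for every $k$.

For nonsingular $X\in\mathbb R^{n\times n}$ and $k<n$, $\mathrm{VB}_{k-1}$ is equivalent to $SC_k$, and $\mathrm{VD}_{k-1}$ is equivalent to $SR_k$ [1, Theorem 4, Corollary 5]. The order-preserving version $\mathrm{OVD}_{k-1}$ is equivalent to $k$-positivity [2].

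Definition 1 also applies to the observability operator $\mathcal O(A,c)=(cA^t)_{t\ge0}$ and to the Hankel operator $(g(i+j-1))_{i,j\ge1}$ of the impulse response $g(t)=cA^{t-1}b$.

### 2.3 Total positivity theory

We use the following classical facts [6, 7, 8, 14].

**Proposition 1.**

1. (Hadamard–Fischer) The determinant of a totally positive matrix is at most the product of the determinants of its diagonal blocks, for any partition with square diagonal blocks.
2. (Sylvester) If $\begin{pmatrix}B&b\\c&a\end{pmatrix}$ is (strictly) $k$-positive with $k\ge2$ and a scalar $a>0$, then $B-bc/a$ is (strictly) $(k-1)$-positive. The same holds if the border is the first row and column.
3. (Whitney) Every $k$-positive matrix is a limit of strictly $k$-positive matrices.
4. (Gantmacher–Krein) If $X\in\mathbb R^{n\times n}$ is strictly $k$-positive, then $\lambda_j(X)>0$ for $j\le\min\{k,n\}$.
5. (Loewner–Whitney) A square strictly totally positive matrix equals $YZ$, where $Y\ge0$ is lower triangular and $Z$ is a product of factors $\mathrm{Id}+\theta e_ie_{i+1}^{\mathsf T}$ with $\theta\ge0$.
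6. (Fekete) A matrix whose consecutive minors of order at most $k$ are positive is strictly $k$-positive.

## 3 Main Results

The quantity of interest is

$$\varepsilon_k:=\sup\big\{\operatorname{dist}(\lambda,[0,1]) : \lambda \text{ is an eigenvalue of a } k\text{-positive } A,\ \rho(A)\le1\big\},$$

where the supremum runs over matrices of all dimensions. Clearly, $\varepsilon_k$ is non-increasing and at most $1$.

### 3.1 The $\mathrm{OVD}_{k-1}$ case

**Theorem 1.** There are absolute constants $C,\delta>0$ such that, for all $k\ge1$,

$$\tan^2\frac{\pi}{2k+2}\le\varepsilon_k\le Ck^{-\delta}.$$

In particular, for every $n$, all eigenvalues of a $k$-positive $A\in\mathbb R^{n\times n}$ lie within distance $Ck^{-\delta}\rho(A)$ of $[0,\rho(A)]$.

The lower bound is an elementary example (Section 5.1). For the upper bound, we split the indices into blocks whose traces are much smaller than $k$. On such a block, the Gantmacher–Krein theorem covers every eigenvalue of significant size. Away from $[0,1]$, the resolvent of a block may still amplify signals in one direction. However, the product of its left-to-right and right-to-left gains is small (Lemma 10). If only neighboring blocks interacted, this would exclude an eigenvector.

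The main difficulty is that distant blocks interact too. An eigenvector of a non-symmetric matrix may grow faster than the entries decay away from the diagonal, so distant entries cannot be truncated. We show that all but a few directions of this interaction decay very fast (Lemmas 3 and 5). The remaining directions are removed with the eigenvalue equation itself (Lemmas 11 and 12).

The general scheme of patching local resolvents is familiar from multiscale analysis [16], and Lemma 11 uses the maximal volume principle of [17].

### 3.2 The $\mathrm{VD}_{k-1}$ case

Without order preservation, negative eigenvalues of maximal modulus are possible, but the spectrum stays close to the real axis.

**Corollary 1.** If $A$ is $SR_k$, then every eigenvalue satisfies $|\operatorname{Im}\lambda|\le\sqrt{\varepsilon_k}\,\rho(A)$.

### 3.3 The $\mathrm{VB}_{k-1}$ case

Sign consistency at the single order $k$ gives no such bound, even if the dominant eigenvalues are positive.

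**Proposition 2.** Let $k\ge1$ and $0<r<1$. For all large $n$ there is a stable nonsingular $A_n\in\mathbb R^{n\times n}$ that is $SC_k$, hence $\mathrm{VB}_{k-1}$, and whose $k$ dominant eigenvalues are simple and positive. These matrices can be chosen so that every point of the circle $|w|=r$ is a limit of eigenvalues of $A_n$.

### 3.4 Realizations

Since Theorem 1 does not involve $n$, it constrains all realizations of a system at once.

**Theorem 2.** Let $\lambda$ be a pole of a system with realization $(A,b,c)$, not necessarily minimal.

1. If $A$ is $k$-positive, then $\operatorname{dist}(\lambda,\mathbb R_{\ge0})\le\varepsilon_k\rho(A)$. If also $b,c\ge0$, then $\rho(A)$ may be replaced by the largest modulus of a pole.
2. If $A$ is $SR_k$, then $|\operatorname{Im}\lambda|\le\sqrt{\varepsilon_k}\,\rho(A)$.

Moreover, whenever $\varepsilon_k<1$, and thus for all sufficiently large $k$, there is a nonempty open set of stable systems of order $k+2$ with the following properties.

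3. The Hankel operator is strictly $k$-positive, and so is the observability operator of some minimal realization.
4. No stable realization has an $SR_k$ state matrix. No realization, stable or not, has a $k$-positive state matrix together with $b,c\ge0$.

## 4 Discussion

**I. Positive realization.** A system with nonnegative impulse response and a simple positive pole that strictly dominates all others has an internally positive realization [12, 13]. For $k=1$, adding states therefore succeeds generically. The higher-order analogue in [3] asks for $A$ and the controllability and observability operators to be $k$-positive, which forces $b,c\ge0$. By Theorem 2, for large $k$ this fails on an open set of Hankel $k$-positive systems. Hence, tests that avoid assumptions on $A$, such as those in [1], cannot be replaced by a search over larger internally $k$-positive realizations.

**II. Gain margins.** Let $A$ be $k$-positive and consider the negative feedback loop $\dot x=-x-DAx$, where $D$ is a constant diagonal matrix with entries in $[0,\gamma]$. Nonnegativity alone guarantees asymptotic stability for $\gamma\rho(A)<1$. Since $DA$ is $k$-positive and $\rho(DA)\le\gamma\rho(A)$, its eigenvalues have real part at least $-\varepsilon_k\gamma\rho(A)$. The loop is thus asymptotically stable for $\gamma\rho(A)<1/\varepsilon_k$. This margin grows polynomially in $k$, independently of the size of the network.

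## 5 Illustrative Examples

### 5.1 Example 1: the lower bound in Theorem 1

Let $\theta=\pi/(k+1)$ and let $A$ be the tridiagonal Toeplitz matrix with entries $1,\,2\cos\theta,\,1$ (cf. [10]). Each nonzero minor of $A$ is a product of off-diagonal entries and consecutive principal minors. The consecutive principal minor of order $j$ is $\sin((j+1)\theta)/\sin\theta$, which is nonnegative for $j\le k$. Thus $A$ is $k$-positive.

Its eigenvalues are $2\cos\theta+2\cos\frac{j\pi}{n+1}$, $j\in(1:n)$. As $n\to\infty$, the ratio of the smallest to the largest tends to $-\tan^2(\theta/2)$.

### 5.2 Example 2: $\mathrm{VB}_{k-1}$ matrices with a circle of eigenvalues

This example proves Proposition 2. Fix $1>d_1>\dots>d_k>r$. For $n>k$ let

$$A_n=\operatorname{diag}(d_1,\dots,d_k,0,\dots,0)+r\sum_{i<n}e_ie_{i+1}^{\mathsf T}+(-1)^{k-1}r\,e_ne_1^{\mathsf T}.$$

This is the usual cyclic sign pattern (cf. [4, 5]). A nonzero term in a minor of order $k$ belongs to the identity permutation if it avoids the corner entry, and to a $k$-cycle otherwise. In both cases it is positive. Hence $A_n$ is $SC_k$, and $\det A_n=\pm r^n\neq0$.

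The eigenvalues solve $w^{n-k}\prod_i(w-d_i)=\pm r^n$. Fix $r'\in(r,d_k)$. By Rouché's theorem, for large $n$ exactly $k$ solutions have modulus above $r'$, and they tend to $d_1,\dots,d_k$. They are therefore simple, and real by conjugate symmetry.

For $|w_0|=r$, the substitution $w=w_0(1+\xi/n)$ turns the equation into $e^\xi(1+o(1))=c_n$, locally uniformly in $\xi$, where $|c_n|\neq0$ does not depend on $n$. By Hurwitz's theorem there are solutions with bounded $\xi$, so $w_0$ is a limit of eigenvalues.

### 5.3 Example 3: $k$-positive $\mathcal O$ without a stable $SR_k$ realization

Let $\varepsilon_k<1$ and $g(t)=\sum_{i=1}^{k+2}r_ip_i^{t-1}$, where

$$1>p_1>\dots>p_k>|p_{k+1}|,\qquad \operatorname{Im}p_{k+1}>\sqrt{\varepsilon_k},\qquad r_1,\dots,r_k>0,$$

and $p_{k+2}=\bar p_{k+1}$, $r_{k+2}=\bar r_{k+1}\ne0$. By the Cauchy–Binet formula, the consecutive Hankel minors of order $j\le k$ are

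$$\sum_{|I|=j}\ \prod_{i\in I}r_ip_i^{t-1}\prod_{i<i'\in I}(p_i-p_{i'})^2,\qquad t\ge1.$$

The terms with $I\subset(1:k)$ are positive, and one of them is a constant multiple of $(p_1\cdots p_j)^{t-1}$. The other terms sum to $O(|r_{k+1}|)(p_1\cdots p_j)^{t-1}$, uniformly in $t$ and locally uniformly in the parameters.

By Fekete's criterion, the Hankel operator is therefore strictly $k$-positive on a nonempty open set of parameters with small $|r_{k+1}|$. In the minimal realization whose controllability matrix is $\mathrm{Id}$, the operator $\mathcal O$ consists of the first $k+2$ Hankel columns. This gives Item 3 of Theorem 2, and Item 4 follows from Items 1 and 2.

## 6 Conclusion

We have shown that nonnegativity of the minors up to order $k$ confines the whole spectrum to a neighborhood of $[0,\rho]$ whose relative width decays polynomially in $k$, in every dimension. This separates variation diminishment from variation bounding and yields a robust obstruction to $k$-positive realization for large $k$.

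Two questions remain open. Our $\delta$ is small, and Example 1 suggests that $\varepsilon_k$ may be of order $k^{-2}$. We also do not prove that the eigenvalues of modulus above a threshold tending to zero with $k$ are exactly real.

# Appendix

## A Proof to Theorem 1

It remains to prove the upper bound.

### A.1 Three lemmas on minors

**Lemma 1.** Let $B$ be square and strictly $2$-positive, with diagonal entries $\mu_x$. A positive diagonal similarity brings $B$ to the form $K\operatorname{diag}(\mu)$, where

$$K(x,x)=1,\qquad 0<K\le1,\qquad K(x,y)\le K(x,u)K(u,y)\ \text{ for } u \text{ between } x \text{ and } y. \tag{1}$$

Every minor of $K$, of any order, has modulus at most $1$. Moreover, $|\lambda_j(B)|\le e\operatorname{tr}(B)/j$.

*Proof.* Choose the similarity so that $K(x,x+1)=K(x+1,x)$. Positivity of the $2$-minors bounds these entries by $1$ and gives the last inequality in (1). Hence $K\le1$, and $K$ decreases away from the diagonal along rows and columns.

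Writing $K(x,y)=\int_0^1\mathbf 1_{\{K(x,y)>s\}}\,ds$ shows that each row of any submatrix is an average of $0/1$ vectors with consecutive ones. A square matrix with such rows has determinant $0$ or $\pm1$ [18]. The bound on the minors follows by multilinearity.

Consequently, $|\det(\mathrm{Id}-\zeta B)|\le e^{|\zeta|\operatorname{tr}B}$. By Jensen's formula, this polynomial has at most $er\operatorname{tr}B$ zeros in $|\zeta|\le r$. ∎

We abbreviate $[I|J]:=\det K_{I,J}$, with $[\emptyset|\emptyset]=1$. Inside brackets, juxtaposition denotes union. The next inequalities are of a known type (cf. [15]).

**Lemma 2.** Let $K$ be strictly $k$-positive and $|I|=|J|<k$.

1. If $I\le I'$ and $J\le J'$, then $[I|J']\,[I'|J]\le[I|J]\,[I'|J']$.
2. Let $i\in I$ and $j\in J$. The ratio $[I\setminus i\,|\,J\setminus j]/[I|J]$ does not decrease if elements of $I$ below $i$ are increased, staying below $i$. It also does not decrease if elements of $J$ above $j$ are decreased, staying above $j$.

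*Proof.* It suffices to move one index of a set at a time, without passing another. Item 1 then follows from Sylvester's identity

$$[I|J][I'|J']-[I|J'][I'|J]=[I\cap I'|J\cap J']\,[I\cup I'|J\cup J']\ge0.$$

For Item 2, let $I=X\cup\{x,i\}$ and $x<x'<i$. The three-term Plücker relation reads

$$[Xxi|J]\,[Xx'|J\setminus j]-[Xx'i|J]\,[Xx|J\setminus j]=[Xxx'|J]\,[Xi|J\setminus j]\ge0.$$

For columns, transpose and reverse the order of the indices. ∎

**Lemma 3.** If $X\in\mathbb R^{4m\times4m}$ is strictly totally positive with entries at most $1$, then

$$\det X_{(1:m),(3m+1:4m)}\le(\det X)^{-m}(m!)^{-2m}.$$

*Proof.* Write $X=YZ$ as in Proposition 1.5. Put $d_i=Y_{ii}$ and $u_i=Z_{i,i+1}$, so that $u_i$ is the sum of the parameters $\theta$ of the factors with index $i$. Then $d_i\le X_{ii}\le1$, $d_iu_i\le X_{i,i+1}\le1$ and $\prod_i d_i=\det X$.

The minor in question is $d_1\cdots d_m$ times the same minor of $Z$. Expand the latter by Cauchy–Binet. Each factor either keeps the current index set, with weight $1$, or replaces $i$ by $i+1$, with weight $\theta$. We obtain a sum of distinct square-free monomials, each containing exactly $n_i=\min\{i,m,4m-i\}$ parameters with index $i$. The sum is at most

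$$\prod_i \frac{u_i^{n_i}}{n_i!}\le\prod_i \frac{d_i^{-m}}{n_i!},$$

and $n_i=m$ for more than $2m$ values of $i$. ∎

### A.2 Set-up

Let $C_0,C_1,C_2,T_0$ be large absolute integers, chosen in this order. For an integer $T\ge T_0$ put

$$m=T^{C_1},\quad \kappa=C_0m\log T,\quad \omega=2m(\log m-1-8\log T),$$

$$L=T^{C_2},\quad M=100mL,\quad H=T^3M,\quad k=(TM)^{20}.$$

The constant $C_0$ is fixed in Lemma 7. We take $C_1=8C_0+9$, so that $\omega\ge16\kappa$. The constant $C_2$ is fixed in Section A.6. For large $T_0$, we have $\kappa L\le H/100$.

From now on, $C$ denotes absolute constants that do not depend on $C_0,C_1,C_2$. The letter $\Lambda$ denotes positive quantities bounded by a fixed power of $T$ **whose exponent does not depend on $C_2$**. Both may change from line to line.

We will prove the following statement.

> A strictly $k$-positive $A$ with $\rho(A)\le1$ has no eigenvalue $\lambda$ with $\operatorname{dist}(\lambda,[0,1])\ge1/T$.

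By Proposition 1.3, scaling and continuity of eigenvalues, this gives $\varepsilon_k\le1/T$. Since $k$ is a constant times a fixed power of $T$, and $\varepsilon_k\le 1$ is non-increasing, the upper bound in Theorem 1 follows.

Suppose to the contrary that $Av=\lambda v$ with $v\ne0$ and such a $\lambda$. Put $z=1/\lambda$ and $t=|z|$. Then

$$1\le t\le T,\qquad |1-zx|\ge1/T\ \text{ for } x\in[0,1],\qquad 1-\cos\arg z\ge \frac{t^2}{2T^2}, \tag{2}$$

where the last inequality restates $|\lambda-|\lambda||\ge1/T$.

By Lemma 1 we may assume $A=K\operatorname{diag}(\mu)$. Write

$$\mu(X)=\sum_{x\in X}\mu_x,\qquad \mu_S=\prod_{x\in S}\mu_x,\qquad \pi(x,y)=K(x,y)K(y,x),$$

and call $\mu(X)$ the *mass* of $X$. If $\mu(X)\le M$ and $s\ge 0$, then

$$\sum_{S\subset X}s^{|S|}\mu_S\le e^{s\mu(X)},\qquad \sum_{S\subset X,\ |S|\ge H}T^{2|S|}\mu_S\le e^{eT^2M-H}\le e^{-0.9H}. \tag{3}$$

**Lemma 4.** Let $0<\epsilon\le1$.

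1. If $x\le y$ and $\pi(x,y)\ge\epsilon^2$, then $\mu((x:y))\le1/\epsilon$.
2. Suppose $\pi\le(\epsilon/5)^2$ for neighboring elements of a set $Q$. If $0\le E\le K_{Q,Q}$ and the diagonal entries of $E$ are at least $\epsilon$, then $|\det E|\ge(\epsilon/2)^{|Q|}$.

*Proof.* 1. By (1), $\pi\ge\epsilon^2$ for all pairs in $X=(x:y)$. The Perron vector $u$ of $A$ satisfies $\sum_{i,j\in X}\mu_i\mu_jK(i,j)u_j/u_i\le\mu(X)$. Pairing $(i,j)$ with $(j,i)$ bounds the left side from below by $\epsilon\mu(X)^2$.

2\. After a diagonal similarity, the entries of $K_{Q,Q}$ next to the diagonal are at most $\epsilon/5$. The last inequality in (1) is unaffected, so the off-diagonal row sums are at most $2\sum_{l\ge1}(\epsilon/5)^l\le\epsilon/2$. Gershgorin's theorem gives the claim. ∎

We partition the indices in two ways.

*Markers and segments.* The first marker is $1$. The marker after $q$ is the first $y>q$ with $\pi(q,y)<1/25$. A segment runs from a marker to just before the next one, or to $n$. By Lemma 4, segments have mass at most $5$, and

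$$[Q|Q]\ge2^{-|Q|}\quad\text{for every set } Q \text{ of at most } k \text{ markers.} \tag{4}$$

*Cells.* Starting from the left, repeatedly cut off the shortest interval that contains sets $I,J$ of size $4m$ with $[I|J]\ge T^{-8m}$. These intervals are the *complete cells*. What remains at the right end, if anything, is one further cell. A *run* $X$ is a possibly empty union of consecutive cells, and $\ell(X)$ is their number.

**Lemma 5.**

1. Each cell has mass at most $25m$. Each complete cell contains a marker.
2. If $I,J$ lie in one cell and have size $j\le k$, then $[I|J]\le T^{2(4m-j)}$.
3. If $I,J$ have size $m$ and lie on opposite sides of a run of $d$ cells, then $[I|J]\le e^{-m\omega d}$.

*Proof.* 1. By (4) and minimality, a cell contains at most $4m$ markers. It thus meets at most $4m+1$ segments, which gives the mass bound.

Suppose a complete cell has no marker. Then it lies in one segment, so $K\ge1/25$ on it. For its defining pair $(I,J)$, the mixed second differences of the entrywise logarithm of $K_{I,J}$ are nonnegative, and their sum is at most $2\log25<7$. A consecutive $2$-minor with mixed difference $\Delta$ is at most $1-e^{-\Delta}\le\Delta$. Proposition 1.1 with $2m$ blocks and the arithmetic-geometric mean inequality give $[I|J]\le(7/(2m))^{2m}<T^{-8m}$, a contradiction.

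2\. After its last row and column are removed, the submatrix contains $\lfloor(j-1)/(4m)\rfloor$ disjoint diagonal blocks of order $4m$. Each has determinant below $T^{-8m}$ by minimality. Apply Proposition 1.1.

3\. By transposition, assume $I<J$. Let $(P,Q)$ be the defining pair of the first cell of the run. Let $P^-,Q^-$ be the first $m$ elements of $P,Q$, and $P^+,Q^+$ the last $m$. Two applications of Lemma 2.1 give

$$[I|J]\le\frac{[I|Q^-]\,[P^-|Q^+]}{[P^-|Q^-]\,[P^+|Q^+]}\,[P^+|J].$$

Both minors in the denominator are at least $[P|Q]\ge T^{-8m}$ by Proposition 1.1. By Lemma 3, the fraction is at most $T^{8m(m+2)}(m!)^{-2m}\le e^{-m\omega}$. Repeat with $P^+$ in place of $I$ and the next cell. The final minor is at most $1$. ∎

In particular, a run of at most $4L$ cells has mass at most $M$. The properties of markers and cells just established are symmetric under exchanging left and right. Each lemma below therefore also holds in mirrored form.

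### A.3 Local determinants

Call a square matrix $B$ *local* if it is strictly $(k/2)$-positive, $\rho(B)\le1$ and $\operatorname{tr}B\le M$. Put $f_B(\zeta)=\det(\mathrm{Id}-\zeta B)$. For a run $X$, write $f_X$ when $B=A_{X,X}$, with $f_\emptyset=1$.

**Lemma 6.** Let $B$ be local.

1. There are $\gamma\ge0$ and eigenvalues $x_j\in(0,1]$ of $B$ with $|\gamma+\sum_j x_j-\operatorname{tr}B|\le T^{-2}$ and the following property. For $|\zeta|\le T$, the numbers $|f_B(\zeta)|$ and $|e^{-\gamma\zeta}\prod_j(1-\zeta x_j)|$ agree up to a factor in $[1/e,e]$.
2. If $\begin{pmatrix}B&b\end{pmatrix}$ and $\begin{pmatrix}B\\c\end{pmatrix}$ are $(k/2)$-positive and $\operatorname{dist}(w,[0,1])\ge1/(16T^2)$, then
$$|c(w\,\mathrm{Id}-B)^{-1}b|\le\frac{2\,cb}{\operatorname{dist}(w,[0,1])}.$$
3. If $\begin{pmatrix}B&b\\c&a\end{pmatrix}$ is strictly $(k/2+1)$-positive, then $\tilde B=B-bc/a$ is local, and
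$$\operatorname{tr}B-\operatorname{tr}\tilde B=cb/a\le1,\qquad |f_{\tilde B}(z)|\le e^{2T(\operatorname{tr}B-\operatorname{tr}\tilde B)}|f_B(z)|.$$

*Proof.* We use that $|\lambda_j(B)|\le eM/j$ for all $j$, and that $\lambda_j(B)>0$ for $j\le k/2$.

1\. Let the $x_j$ be the eigenvalues of modulus above $\epsilon=k^{-1/4}$. There are at most $eM/\epsilon\le k/2$ of them, so they are positive. The other eigenvalues have a real sum $\gamma_0$ and satisfy $\sum|\lambda_j|^2\le C\epsilon M$.

Let $s=\sqrt k$. Expansion in principal minors and Lemma 1 give $f_B(-s)\ge1-e^{esM-k/2}\ge1/2$. Hence

$$-\log2\le\frac{eM}{\epsilon}\log(1+s)+s\gamma_0+\frac{s^2}2\sum_{j>k/2}\Big(\frac{eM}{j}\Big)^2,$$

which yields $\gamma_0\ge-T^{-3}$. Take $\gamma=\max\{\gamma_0,0\}$ and apply $|\log(1-u)+u|\le|u|^2$, valid for $|u|\le1/2$, to the small eigenvalues. The total error in the logarithm is at most $CT^2\epsilon M+T^{-2}\le1$.

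2\. We remove dominant poles one at a time, as in [2, Theorem 2]. Since $\begin{pmatrix}BX&b\end{pmatrix}=\begin{pmatrix}B&b\end{pmatrix}\operatorname{diag}(X,1)$, all matrices $\begin{pmatrix}B^qb&\cdots&Bb&b\end{pmatrix}$ are $(k/2)$-positive. The same holds for the matrices with rows $cB^q,\dots,c$. By Cauchy–Binet, the Hankel matrix of $s_p=cB^pb$ is $(k/2)$-positive.

Consider any linear recurrent sequence $(s_p)$ with $2$-positive Hankel matrix, and let $x=\limsup s_p^{1/p}$ be its growth rate. The sequence is log-convex, so $0\le s_p\le s_0x^p$. If $x>0$, then $s_px^{-p}$ decreases to a limit $r$. We have $r>0$, because a linear recurrent sequence with growth rate $x$ is not $o(x^p)$. Thus $s'_p=s_p-rx^p$ has a smaller growth rate. Moreover,

$$s'_{i+j}=\lim_{q\to\infty}\Big(s_{i+j}-\frac{s_{i+q}s_{q+j}}{s_{2q}}\Big),$$

so by Proposition 1.2 the order of Hankel positivity drops by at most one.

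Repeat this while the growth rate exceeds $\eta=1/(32T^2)$. The removed rates are distinct eigenvalues of $B$, so at most $eM/\eta\le k/2-2$ steps occur. We arrive at

$$s_p=\sum_l r_ly_l^p+s''_p,\qquad r_l>0,\quad y_l\in(0,1],\quad 0\le s''_p\le s''_0\eta^p,\quad \sum_l r_l+s''_0=cb.$$

The spectrum of $B$ lies in $[0,1]\cup\{|w|\le\eta\}$, and

$$c(w\,\mathrm{Id}-B)^{-1}b=\sum_l \frac{r_l}{w-y_l}+\sum_p \frac{s''_p}{w^{p+1}}.$$

The claim follows from $|w|\ge\operatorname{dist}(w,[0,1])\ge2\eta$.

3\. By Proposition 1.2, $\tilde B$ is strictly $(k/2)$-positive and $0\le bc/a\le B$. So $\tilde B$ is local and $cb/a=\rho(bc/a)\le1$. Finally, $f_{\tilde B}(z)/f_B(z)=1+c(\lambda\,\mathrm{Id}-B)^{-1}b/a$, and Item 2 applies. ∎

**Lemma 7.** Let $X<Y$ be adjacent runs, possibly empty, with at most $4L$ cells in total. Then

1. $e^{-\kappa\ell(X)}\le|f_X(z)|\le e^{\kappa\ell(X)}$;
2. $|f_{X\cup Y}(z)|\ge e^{-\Lambda}|f_X(z)|\,|f_Y(z)|$.

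*Proof.* 1. For a single cell $Z$,

$$\sum_{S\subset Z}T^{2|S|}\mu_S\,T^{2(4m+1-|S|)}\le T^{8m+2}e^{25m}\le T^{Cm}. \tag{5}$$

Let $\ell=\ell(X)\ge1$. Expand $f_X$ in principal minors, and split those of order below $H$ into cells by Proposition 1.1. Lemma 5.2, (3) and (5) give $|f_X(\zeta)|\le T^{Cm\ell}$ for $|\zeta|\le T^2$.

By Jensen's formula, at most $Cm\ell$ eigenvalues of $A_{X,X}$ exceed $1/(2T)$. In Lemma 6.1 these contribute factors $|1-zx_j|\ge1/T$. The other factors satisfy $|1-zx_j|\ge1-Tx_j\ge(1+Tx_j)^{-2}$. Therefore

$$|f_X(z)|\ge e^{-3}T^{-Cm\ell}|f_X(-T)|^{-2}\ge T^{-Cm\ell}.$$

Fix $C_0$ larger than these constants and the one in (5).

2\. Assume $X,Y\ne\emptyset$. For $x\in Y$, let $B$ be the principal submatrix of $A$ on the indices of $X\cup Y$ below $x$. Let $b$ be the corresponding part of column $x$ of $K$, and $c$ that of row $x$ of $A$. Put $\psi_x(w)=c(w\,\mathrm{Id}-B)^{-1}b$. Adjoining the index $x$ multiplies $f_B(z)$ by

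$$\phi_x=1-z\mu_x(1+\psi_x(\lambda)).$$

Define $\psi'_x,\phi'_x$ in the same way with $Y$ in place of $X\cup Y$. Then $f_{X\cup Y}(z)=f_X(z)\prod_x\phi_x$ and $f_Y(z)=\prod_x\phi'_x$.

The number $1/\phi_x$ is $\lambda$ times the last diagonal entry of the resolvent of the enlarged matrix. Lemma 6.2 with $b=c^{\mathsf T}$ equal to the last unit vector gives $|1/\phi_x|\le2T$. Hence

$$|\phi'_x/\phi_x|\le1+2T^2\mu_x|\Phi_x(\lambda)|,\qquad \Phi_x:=\psi_x-\psi'_x. \tag{6}$$

We first bound $\Phi_x$ near infinity. Let $s(x)$ be the number of the segment containing $x$. For consecutive markers $q<q'$, there is $g\in[1/5,5]$ with $gK(q,q')\le1/5$ and $K(q',q)/g\le1/5$. These factors define a diagonal similarity that is constant on segments. By (1), it turns $K$ into a matrix $K'$ with $K'(x,y)\le25\cdot5^{-|s(x)-s(y)|}$. Thus

$$\sum_yK'(x,y)\,2^{|s(x)-s(y)|}\mu_y\le300.$$

The coefficient of $w^{-p}$ in $\Phi_x$ is a sum of weights $K(x,y_1)\mu_{y_1}\cdots\mu_{y_p}K(y_p,x)$ of closed walks that visit $X$. These weights are unchanged by the similarity. With $d=s(x)-s(\max X)$, the coefficient is therefore at most $25\cdot300^p4^{-d}$. So $|\Phi_x(w)|\le25\cdot4^{-d}$ for $|w|\ge600$.

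Now substitute $w=\frac12+\frac14(\xi+\xi^{-1})$ with $|\xi|<1$. For $|\xi|\le e^{-1/(2T)}$ we have $\operatorname{dist}(w,[0,1])\ge1/(16T^2)$. There, $\Phi_x$ is analytic and bounded by $64T^2$, by Lemma 6.2 and 6.3. For $|\xi|\le10^{-4}$ we have $|w|\ge600$, and $\lambda$ corresponds to a point with $|\xi|\le e^{-1/T}$. Hadamard's three circles theorem gives

$$|\Phi_x(\lambda)|\le64T^2\,4^{-d/(20T)}.$$

Since segments have mass at most $5$, the product of the bounds (6) is at most $e^{CT^5}$. ∎

**Lemma 8.** Let $X$ be a run with $\ell(X)\le4L$. Let $I,J>X$ satisfy $|I|=|J|\le H$ and $[I|J]\ge e^{-H}$. Then

$$\Big|\sum_{S\subset X}(-z)^{|S|}\mu_S\,[SI|SJ]\Big|\le e^{32TH^{3/4}}\,[I|J]\,|f_X(z)|.$$

*Proof.* The sum equals $[I|J]\,f_B(z)$, where

$$B=(K_{X,X}-E)\operatorname{diag}(\mu),\qquad E=K_{X,J}K_{I,J}^{-1}K_{I,X}.$$

Eliminate the rows $I$ and columns $J$ one pair at a time, starting with the last. Each step is covered by Lemma 6.3. Hence $0\le E\le K_{X,X}$ and

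$$|f_B(z)|\le|f_X(z)|\exp\Big(2T\sum_{x\in X}\mu_xE(x,x)\Big).$$

It remains to bound the last sum by $16H^{3/4}$.

Let $\epsilon=H^{-1/4}$ and $X'=\{x\in X:E(x,x)\ge\epsilon\}$. Choose $x_1=\max X'$, and let $x_{l+1}$ be the largest element of $X'$ below $x_l$ with $\pi(x_{l+1},x_l)<(\epsilon/5)^2$. This produces a set $Q=\{x_1,\dots,x_q\}$, with $q=0$ if $X'$ is empty. Lemma 4 gives

$$\mu(X')\le5q/\epsilon,\qquad |\det E_{Q,Q}|\ge(\epsilon/2)^q.$$

By the formulas of Cauchy–Binet and Jacobi,

$$[I|J]\det E_{Q,Q}=\sum_{I'\subset I,\ J'\subset J}\pm[Q|J']\,[I\setminus I'|J\setminus J']\,[I'|Q],$$

where $|I'|=|J'|=q$. There are at most $4^H$ terms. By Proposition 1.1 and (1), each has modulus at most $\prod_l\pi(x_l,x_1)\le(\epsilon/5)^{q(q-1)}$. For $q\ge2$ this forces $5^{q(q-2)}\le(4e)^H$. In all cases $q\le3\sqrt H$, and so

$$\sum_{x\in X}\mu_xE(x,x)\le\epsilon M+5q/\epsilon\le16H^{3/4}.\qquad ∎$$

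### A.4 Gains across a run

Let $X$ be a nonempty run with indices on both of its sides. Define

$$N^+(X)=\max_{i<X<j}\ \sum_{S\subset X,\ |S|<H}t^{|S|}\mu_S\,[iS|Sj].$$

Define $N^-(X)$ in the same way with $[Sj|iS]$, and put $N^\pm(\emptyset)=1$.

**Lemma 9.** Let $Y\subset X$ be runs and let $x,y$ be indices. If $Y=\emptyset$ or $x<Y<y$, then

$$\sum_{S\subset X\setminus\{x,y\},\ |S|<H}t^{|S|}\mu_S\,[Sx|Sy]\le e^{\kappa(\ell(X)-\ell(Y))}N^+(Y).$$

*Proof.* We split each submatrix into diagonal blocks and apply Proposition 1.1.

If $Y\ne\emptyset$, one block has rows $\{i\}\cup(S\cap Y)$ and columns $(S\cap Y)\cup\{j\}$. Here $i$ is the last row index before $Y$ and $j$ is the first column index after $Y$. Neither depends on $S\cap Y$, so summing over $S\cap Y$ contributes at most $N^+(Y)$.

Consider any other cell, containing $s$ elements of $S$. The diagonal positions whose row and column both lie in this cell form a block of order at least $s-1$. By Lemma 5.2 and (5), summing over these elements of $S$ contributes at most $e^\kappa$. All remaining diagonal entries are at most $1$. ∎

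**Lemma 10.** If $\ell=\ell(X)\le2L$, then $N^+(X)N^-(X)\le e^{\Lambda-\ell/T^6}|f_X(z)|^2$.

*Proof.* Let $x\in[0,1]$. From $|1-zx|\ge\max\{1/T,1-Tx\}$ we get $|1-zx|\ge e^{-T^2x}$. From (2) and

$$|1-zx|^2=(1-tx)^2+2tx(1-\cos\arg z)\le4t^2$$

we get $|1-tx|\le e^{-x/(8T^2)}|1-zx|$. Lemma 6.1 therefore gives, for every local $B$,

$$|f_B(z)|\ge e^{-2-T^2\operatorname{tr}B},\qquad |f_B(t)|\le e^{3-\operatorname{tr}(B)/(8T^2)}|f_B(z)|. \tag{7}$$

*Case $\mu(X)\le\ell/T^3$.* The run contains at least $\ell-1$ pairs $q<q'$ of consecutive markers. By Proposition 1.1 and (1), $[iS|Sj]$ is at most the product of $K(q,q')$ over those pairs with no element of $S$ strictly between them. The same holds in the opposite direction. A product of two such minors, for sets $S$ and $S'$, is thus at most $25^{1-\ell+|S|+|S'|}$. Hence $N^+N^-\le25^{1-\ell}e^{50T\mu(X)}$, and the first inequality in (7) gives the claim.

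*Case $\mu(X)>\ell/T^3$.* Fix $i,i'<X<j,j'$ and put $P_{I|J}=\sum_{S\subset X}(-t)^{|S|}\mu_S[SI|SJ]$. Apply Sylvester's identity to

$$\begin{pmatrix}\mathrm{Id}-tA_{X,X}&K_{X,\{i',j\}}\\-tA_{\{i,j'\},X}&K_{\{i,j'\},\{i',j\}}\end{pmatrix}.$$

It gives

$$\Big(\sum_{S\subset X}t^{|S|}\mu_S[iS|Sj]\Big)\Big(\sum_{S\subset X}t^{|S|}\mu_S[Sj'|i'S]\Big)=P_{i|i'}P_{j'|j}-P_{\emptyset|\emptyset}P_{ij'|i'j}.$$

Each $P_{I|J}$ on the right equals $[I|J]f_B(t)$, where $B$ arises from $A_{X,X}$ by at most two steps of Lemma 6.3 or its mirror. Thus $\operatorname{tr}B\ge\mu(X)-2$ and $|f_B(z)|\le e^{4T}|f_X(z)|$. By the second inequality in (7), the right side has modulus at most $e^{\Lambda-\ell/(4T^5)}|f_X(z)|^2$.

By (3), restricting both sums to $|S|<H$ changes the left side by at most $e^{-H/2}$. This is less than $e^{-\ell}|f_X(z)|^2$ by Lemma 7.1. ∎

### A.5 The influence of distant indices

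A *cut* is the boundary between two consecutive cells. For cuts $\tau,\tau'$, let $d(\tau,\tau')$ be the number of cells between them. Let $d(x,\tau)$ be the number of cells strictly between the cell of $x$ and $\tau$. We measure the size of the eigenvector near $\tau$ by

$$|v|_\tau=\max_x|v_x|e^{-8\kappa d(x,\tau)}>0,\qquad\text{so that}\qquad |v|_{\tau'}\le e^{8\kappa d(\tau,\tau')}|v|_\tau.$$

For a row vector $p$, put

$$\langle p\rangle_\tau=\sum_{y>\tau}p(y)\mu_yv_y,\qquad \|p\|_\tau=\max_{y>\tau}|p(y)|.$$

Let $h=m^2$. Let $\mathcal P_\tau$ be the set of complex linear combinations of at most $h$ rows of $K$ with indices to the left of $\tau$.

Suppose that more than $3h$ cells lie to the right of $\tau$, and let $q_1<q_2<\dots$ be the markers to the right of $\tau$. Define

$$G_\tau=\{q_{2h},\dots,q_{2h+m-1}\},\qquad u=K(q_h,q_{2h}),\qquad u'=K(q_{2h},q_h).$$

By Lemma 5.1, $G_\tau$ lies in the first $3h$ cells after $\tau$. By (1), $uu'\le25^{-h}$.

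**Lemma 11.** Let $p\in\mathcal P_\tau$ with $\|p\|_\tau\le1$. Let $\tau'>\tau$ be a cut with $d=d(\tau,\tau')\ge3h$. Then there are coefficients $\xi_i$, $i\in G_\tau$, such that $R=p-\sum_i\xi_iK(i,\cdot)$ satisfies

$$\|\xi\|_1\le5^h,\qquad u'\|\xi\|_1\le\tfrac14,\qquad \|R\|_{\tau'}\le e^{\Lambda-\omega d}.$$

*Proof.* Let $I\neq\emptyset$ be the set of rows used by $p$, and put $F=\{q_1,\dots,q_{|I|}\}$. Let $G_r$ consist of the first $r$ elements of $G_\tau$. For every $J>\tau'$ of size $r\in(1:m)$, and all $i\in G_r$ and $j\in F$,

$$\frac{[\,IG_r\setminus i\,|\,FJ\setminus j\,]}{[IG_r|FJ]}\le4^hu. \tag{8}$$

Indeed, by Lemma 2.2 the ratio does not decrease when $I$ is replaced by $F$ and $J$ by $G_r$. The denominator is then at least $4^{-h}$ by (4). The submatrix in the numerator has the diagonal entry $K(q_{|I|},q_{2h})\le u$, so its determinant is at most $u$.

Put $\epsilon=2e^{-\omega(d-3h)}$. Choose $r\in(0:m)$ and $J>\tau'$ of size $r$ to maximize $\epsilon^{-r}[IG_r|FJ]$. For $r=m$, Proposition 1.1 and Lemma 5.3 show that this value is less than $[I|F]$, the value for $r=0$. Hence $r<m$.

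Let $\xi$ be supported on $G_r$ and such that $R$ vanishes on $J$. Put $\eta=\max_{j\in F}|R(j)|$. The vector $R$ is a combination of the rows $I\cup G_r$, so its coefficients are determined by its values on $F\cup J$. Cramer's rule and (8) give $\|\xi\|_1\le h^24^hu\eta$. Since $K(i,j)\le u'$ for $i\in G_\tau$ and $j\in F$, we obtain

$$\eta\le1+u'\|\xi\|_1,\qquad u'\|\xi\|_1\le h^2(4/25)^h\eta\le\eta/8.$$

Thus $\eta\le2$, and the first two claims follow.

For $y>\tau'$ outside $J$, Cramer's rule gives

$$|R(y)|\le\eta\sum_{j\in F}\frac{[\,IG_r\,|\,FJy\setminus j\,]}{[IG_r|FJ]}\le2h\,4^h\,\frac{[IG_{r+1}|FJy]}{[IG_r|FJ]}\le2h\,4^h\epsilon.$$

The second step is (8) for $r+1$, and the third is maximality. ∎

**Lemma 12.** Let $W$ be a run of at most $4L$ cells that ends at the cut $\tau$. Let $r=\sum_{x\in W}g_xK(x,\cdot)$ with $g_x\in\mathbb C$. Then

$$|\langle r\rangle_\tau|\le e^\Lambda|v|_\tau\Big(\|r\|_\tau+\sum_{x\in W}|g_x|e^{-8\kappa d(x,\tau)}\Big).$$

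*Proof.* Let $\beta$ be the least constant such that

$$|\langle p\rangle_\tau|\le\beta\,\|p\|_\tau|v|_\tau\qquad\text{for all cuts } \tau \text{ and all } p\in\mathcal P_\tau,$$

and such that the mirrored inequalities hold as well. It is finite because $n$ is finite. We first show that $\beta\le e^\Lambda$.

*Step 1: telescoping.* Fix any cut $\tau$ and $p\in\mathcal P_\tau$ with $\|p\|_\tau\le1$. For each cut $\tau'>\tau$ with $d(\tau,\tau')\ge3h$, let $R_{\tau'}$ be the residual from Lemma 11. If $\tau''$ is the next cut after $\tau'$, then

$$\langle R_{\tau'}\rangle_{\tau'}=\sum_{\tau'<y<\tau''}R_{\tau'}(y)\mu_yv_y+\langle R_{\tau'}-R_{\tau''}\rangle_{\tau''}+\langle R_{\tau''}\rangle_{\tau''}.$$

For the last cut, only the sum over the last cell is present.

The difference $R_{\tau'}-R_{\tau''}$ is a combination of the rows $G_\tau$, so it belongs to $\mathcal P_{\tau''}$. The first two terms on the right therefore have modulus at most $e^{\Lambda-\omega d(\tau,\tau')}(1+\beta)|v|_{\tau'}$. As $\omega\ge16\kappa$, these bounds decrease geometrically from cut to cut. Summing them gives

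$$|\langle R_{\tau'}\rangle_{\tau'}|\le e^{\Lambda-\omega d(\tau,\tau')}(1+\beta)|v|_{\tau'}. \tag{9}$$

*Step 2: the eigenvalue equation.* By (9), there is an integer $d_1$ with $3h\le d_1\le\Lambda$, independent of $\tau$ and $p$, such that

$$|\langle R_{\tau'}\rangle_{\tau'}|\le\tfrac14(1+\beta)|v|_\tau\qquad\text{when } d(\tau,\tau')=d_1.$$

If at most $d_1$ cells lie to the right of $\tau$, then $|\langle p\rangle_\tau|\le25md_1e^{8\kappa d_1}|v|_\tau\le e^\Lambda|v|_\tau$. Otherwise, take the cut $\tau'$ at distance $d_1$ and write $p=R_{\tau'}+\sum_i\xi_iK(i,\cdot)$.

Between $\tau$ and $\tau'$ we have $|R_{\tau'}|\le1+5^h$, so these indices contribute at most $e^\Lambda|v|_\tau$ to $\langle R_{\tau'}\rangle_\tau$. For $i\in G_\tau$, the eigenvalue equation gives

$$\langle K(i,\cdot)\rangle_\tau=\lambda v_i-\sum_{y<\tau}K(i,y)\mu_yv_y.$$

Here $|\lambda v_i|\le e^\Lambda|v|_\tau$. Since $K(i,y)\le u'$ for $y<\tau$, the mirrored inequality bounds the last sum by $\beta u'|v|_\tau$ in modulus. Using $u'\|\xi\|_1\le1/4$, we obtain

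$$|\langle p\rangle_\tau|\le(e^\Lambda+\beta/2)|v|_\tau.$$

The mirrored argument gives the same bound. Hence $\beta\le e^\Lambda+\beta/2$, and so $\beta\le e^\Lambda$.

*Step 3: reduction to few rows.* Return to $W$ and $\tau$ from the statement. We split each row as $K(x,\cdot)=p_x+R_x$.

If $d(x,\tau)<6h$, take $p_x=0$. Otherwise, let $2^s\le d(x,\tau)<2^{s+1}$ and let $\tau_s$ be the cut $2^s$ cells to the left of $\tau$. Apply Lemma 11 to $K(x,\cdot)\in\mathcal P_{\tau_s}$ and the cuts $\tau_s<\tau$, and let $R_x$ be the residual. Then $p_x$ is a combination of the rows $G_{\tau_s}$. In both cases, using $\beta\le e^\Lambda$, (9) and $\omega\ge16\kappa$,

$$\|R_x\|_\tau\le e^{\Lambda-8\kappa d(x,\tau)},\qquad |\langle R_x\rangle_\tau|\le e^{\Lambda-8\kappa d(x,\tau)}|v|_\tau.$$

The vector $p=\sum_xg_xp_x=r-\sum_xg_xR_x$ uses at most $m\log_2(4L)\le h$ rows, all to the left of $\tau$. Thus $|\langle p\rangle_\tau|\le\beta\|p\|_\tau|v|_\tau$, and the claim follows from the triangle inequality. ∎

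### A.6 Completion of the proof

If there are at most $4L$ cells in total, Lemma 7.1 shows that $\det(\mathrm{Id}-zA)\ne0$, a contradiction. Otherwise, divide the cells into consecutive runs $V_0,\dots,V_P$, called *blocks*, with $L\le\ell(V_j)\le2L$.

*Step 1: the two gains of a block have a small product.* For a block $V$ other than $V_0$ and $V_P$, define

$$\alpha^\pm(V)=\max_{Y\subset V}e^{-5\kappa(\ell(V)-\ell(Y))}\frac{N^\pm(Y)}{|f_V(z)|},$$

where $Y$ ranges over runs. Taking $Y=\emptyset$ shows that

$$\alpha^\pm(V)\ge e^{-6\kappa\ell(V)}. \tag{10}$$

Let $Y^\pm$ attain the maxima, and put $Y=Y^+\cap Y^-$ and $D=\ell(V)-\ell(Y)$. Lemma 9 gives $N^+(Y^+)N^-(Y^-)\le e^{\kappa D}N^+(Y)N^-(Y)$. Lemma 7 gives $|f_Y(z)|\le e^{\Lambda+\kappa D}|f_V(z)|$. The two exponential weights have product at most $e^{-5\kappa D}$. With Lemma 10, we obtain

$$\alpha^+(V)\alpha^-(V)\le e^{\Lambda-2\kappa D-\ell(Y)/T^6}\le e^{\Lambda-L/T^6}. \tag{11}$$

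*Step 2: the resolvent of two blocks.* Let $U<V$ be adjacent blocks with common cut $\tau$, and put $W=U\cup V$. Suppose $V\ne V_P$ and let $\tau'$ be the cut at the right end of $V$. For $x\in W$ and any $y$, put

$$\Gamma(x,y)=K(x,y)+zA_{x,W}(\mathrm{Id}-zA_{W,W})^{-1}K_{W,y}.$$

The inverse exists by Lemma 7.1. Let $d=d(x,\tau)$. Let $d'=d(y,\tau')$ if $y\in W$, and $d'=0$ if $y>\tau'$. For these $y$, we claim that

$$|\Gamma(x,y)|\le e^{\Lambda+32TH^{3/4}}e^{8\kappa(d+d')}\alpha^+(V). \tag{12}$$

Expanding a bordered determinant gives Fredholm's formula

$$f_W(z)\Gamma(x,y)=\sum_{S\subset W\setminus\{x,y\}}(-1)^{\nu(S)}(-z)^{|S|}\mu_S\,[Sx|Sy],$$

where $\nu(S)$ counts the elements of $S$ between $x$ and $y$.

Let $X$ consist of the cells of $U$ that lie entirely to the left of both $x$ and $y$. Let $Y$ consist of the cells of $V$ that lie entirely to the right of $x$ and to the left of $y$. Both $D_1=\ell(U)-\ell(X)$ and $D_2=\ell(V)-\ell(Y)$ are at most $d+d'+2$.

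Call $S'=S\setminus X$ *good* if $|S'|<H$ and $[S'x|S'y]\ge e^{-H}$. If $S'$ is not good, then either $|S|\ge H$, or $0\le[Sx|Sy]\le e^{-H}$ by Proposition 1.1. By (3), these terms total at most $e^{-H/2}$ in modulus. This is at most $\alpha^+(V)|f_W(z)|$ by (10) and Lemma 7.1.

For good $S'$, the sign $(-1)^{\nu(S)}$ depends only on $S'$. We sum over $S\cap X$ by Lemma 8 and then over $S'$ by Lemma 9. The result has modulus at most

$$e^{32TH^{3/4}}|f_X(z)|\,e^{\kappa(D_1+D_2)}N^+(Y)\le e^{32TH^{3/4}}e^{\kappa D_1+6\kappa D_2}\alpha^+(V)\,|f_X(z)|\,|f_V(z)|.$$

Finally, $|f_W(z)|\ge e^{-\Lambda-\kappa D_1}|f_X(z)||f_V(z)|$ by Lemma 7. This proves (12).

*Step 3: a three-term inequality.* For $x\in W$, let $g$ be row $x$ of $z(\mathrm{Id}-zA_{W,W})^{-1}$, and put $r=\sum_{y\in W}g_yK(y,\cdot)$. The resolvent identity and the rows $W$ of $v=zAv$ give

$$g_y=z\mathbf 1_{\{y=x\}}+z^2\Gamma(x,y)\mu_y,\qquad r=z\Gamma(x,\cdot),\qquad v_x=\sum_{y\notin W}r(y)\mu_yv_y.$$

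The part of the last sum to the right of $W$ is $\langle r\rangle_{\tau'}$. By Lemma 12 and (12),

$$|\langle r\rangle_{\tau'}|\le\Omega\,e^{8\kappa d(x,\tau)}\alpha^+(V)\,|v|_{\tau'},\qquad \Omega:=Me^{\Lambda+32TH^{3/4}}.$$

The indicator term in $g$ is covered by (10), since $d(x,\tau)+d(x,\tau')\ge\ell(V)-1$. The mirrored bound holds for the part of the sum to the left of $W$.

For indices $x>\tau'$, (10) gives directly

$$|v_x|e^{-8\kappa d(x,\tau)}\le e^{-8\kappa\ell(V)}|v|_{\tau'}\le\alpha^+(V)|v|_{\tau'},$$

and similarly for indices to the left of $W$.

For $j\in(1:P)$, let $a_j=|v|_{\tau_j}$, where $\tau_j$ is the cut between $V_{j-1}$ and $V_j$. Put $\gamma_j^\pm=\Omega\alpha^\pm(V_j)$ for $0<j<P$. Put $\gamma_0^-=\gamma_P^+=0$ and $a_0=a_{P+1}=0$, since there are no indices beyond the end blocks. Maximizing over $x$, we have shown that

$$a_j\le\gamma_j^+a_{j+1}+\gamma_{j-1}^-a_{j-1},\qquad j\in(1:P). \tag{13}$$

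*Step 4: the contradiction.* By (11),

$$\gamma_j^+\gamma_j^-\le(100mL)^2\exp\Big(\Lambda+64T(100mT^3L)^{3/4}-L/T^6\Big).$$

Both $m$ and $\Lambda$ are bounded by powers of $T$ whose exponents do not depend on $C_2$. We can therefore fix $C_2$ so large that the right side is at most $1/4$.

Now (13) gives $a_j\le2\gamma_j^+a_{j+1}$ for all $j$. This is immediate for $j=1$. If it holds for $j-1$, then $\gamma_{j-1}^-a_{j-1}\le a_j/2$, and it follows for $j$. For $j=P$ we obtain $a_P\le0$, which contradicts $v\ne0$. ∎

## B Proof to Corollary 1

By the Cauchy–Binet formula, $A^2$ is $k$-positive. Hence there is $x\ge0$ with $|\lambda^2-x|\le\varepsilon_k\rho(A)^2$. On the other hand, $|\lambda^2-x|=|\lambda-\sqrt x|\,|\lambda+\sqrt x|\ge|\operatorname{Im}\lambda|^2$. ∎

## C Proof to Theorem 2

Every pole is an eigenvalue of $A$. The first claim of Item 1 thus follows from the definition of $\varepsilon_k$, and Item 2 follows from Corollary 1.

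Let $A$ be $k$-positive and $b,c\ge0$. Keep only the set $X$ of states that lie on a walk from the support of $b$ to the support of $c$ in the graph of $A$. This does not change the impulse response $g$, and $A_{X,X}$ is $k$-positive. Each entry of $A_{X,X}^t$ is bounded by a constant times $g(t+t_0)$, where $t_0$ and the constant depend only on the entry. Hence $\rho(A_{X,X})$ is at most the largest modulus of a pole, which completes Item 1.

Items 3 and 4 are established in Section 5.3, and $\varepsilon_k<1$ for all large $k$ by Theorem 1. ∎
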